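# Suitable Quadratic Forms Minimize the Volume Radius of Gaussian Simultaneous Confidence Regions up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic form based multiple contrast test (QFMCT) examines several vector-valued hypotheses at once and yields a confidence ellipsoid for each. We ask how much is lost by insisting on ellipsoids, and which ones should be used. We work in the Gaussian limit model with known covariance, at confidence levels of at least $1/2$, and measure a region by its maximal expected volume radius.

We prove that every simultaneous confidence procedure is matched by suitable ellipsoids up to a universal factor, for all local hypotheses at once. The competing regions may be non-convex, data-dependent in shape and randomized. The factor does not depend on the number, ranks or dependence of the hypotheses, or on the level. It cannot be smaller than $\sqrt{\pi e/2}$.

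The customary forms lack this property. When $r+1\ge3$ groups are compared in each of $d\ge e^r$ components at a fixed level, the Wald-type and ANOVA-type statistics can lose a factor of order $(\log d/r)^{(r-1)/(2r)}$, whatever critical values are used. Finally, a convex program selects forms that are optimal up to a universal factor for a weighted geometric mean of the radii. For fixed dimensions, its plug-in version is asymptotically valid under finite second moments.

## 1 Motivation and introduction

Sattler, Pauly and Munko (2024) introduced QFMCTs to locate differences between mean vectors. They split a MANOVA hypothesis into $L$ blocks, for example components or pairs of groups. Each block is tested by a quadratic form, with critical values that are balanced in the sense of Beran (1988). Their validity results cover general forms, and their simulations use the Wald-type statistic (WTS) and the ANOVA-type statistic (ATS).

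For a single hypothesis, quadratic forms have a classical justification: the Wald ellipsoid has the least volume among sets of a given Gaussian probability. This argument does not extend to several dependent hypotheses. A direction of noise that is shared by many blocks needs almost no multiplicity adjustment, while a direction specific to one block needs the full adjustment. The best shape for one region therefore depends on all the other hypotheses, and it is not even clear that it is convex. This leads to our question: *can arbitrary regions be much smaller than those of the best QFMCT?*

Earlier optimality results restrict the hypotheses or the competitors. Wijsman (1979) and Hooper (1983) characterize smallest equivariant simultaneous confidence sets for invariant families of MANOVA contrasts. Naiman (1984) and Liu and Hayter (2007) study optimal bands, which concern scalar parameters. Among regions of fixed shape, the rearrangement inequality of Brascamp, Lieb and Luttinger (1974) makes Wald regions exactly optimal if all hypotheses have rank one. It does the same for contrasts of whole mean vectors when the group covariance matrices are proportional.

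For general blocks of rank $r$, we know of only two bounds on the loss in volume radius. John's theorem gives $\sqrt r$ against fixed symmetric convex regions, and Bonferroni's inequality gives the order $\sqrt{1+\log L/r}$. We replace both by a universal constant, valid against all procedures.

The proof first passes from arbitrary sets to convex ones. It uses soft-max couplings whose conditional laws are uniformly log-concave, an idea from the work of Hua, Song and Tudose (2026) on Talagrand's convexity problem; see also Song (2026). Those papers find convex sets inside Minkowski sums. This does not give the volume bound needed here, because sums of non-convex sets can have far larger volume than their summands.

We then pass from convex sets to ellipsoids. This step uses the majorizing measure theorem, the Gaussian position of Bobkov (2011), and a change of measure along a chain in the manner of Audibert and Bousquet (2007). It was guided by the link between cotype and volume ratio (Bourgain and Milman, 1987) and by the cotype 2 property of random Fourier series (see Marcus and Pisier, 1981).

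Section 2 introduces the model and the criterion. Section 3 shows the loss of the customary forms in component-wise testing, and Section 4 states the main theorem. Section 5 gives a data-based procedure, and Section 6 concludes. The proofs are in the Appendix.

## 2 Model

We observe independent $d$-dimensional vectors
$$X_{ik}=\mu_i+\epsilon_{ik},\qquad i=1,\dots,a,\quad k=1,\dots,n_i,$$
whose errors are centred and identically distributed within each group. Let $N=\sum_i n_i$, and let $\mu$ and $\overline X$ be the stacked expectations and sample means. The local hypotheses are
$$\mathcal H_0^{(\ell)}:C_\ell\mu=b_\ell,\qquad C_\ell\in\mathbb R^{r_\ell\times ad},\quad \ell=1,\dots,L.$$
We assume:

- **(A1)** $n_i/N\to\kappa_i>0$.
- **(A2)** $\Sigma_i=\operatorname{Cov}(\epsilon_{i1})$ exists. It may be singular.
- **(A3)** With $\Sigma=\bigoplus_i\kappa_i^{-1}\Sigma_i$, every $V_\ell=C_\ell\Sigma C_\ell^\top$ is positive definite.

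For nonsingular $\Sigma$, (A3) only requires deleting redundant rows within each $C_\ell$. No condition links different blocks.

We have $\sqrt N(\overline X-\mu)\xrightarrow{\mathcal D}Z\sim\mathcal N_{ad}(0,\Sigma)$. We therefore compare procedures in the limit model
$$X=\theta+Z,\qquad \theta\in\mathbb R^{ad}\text{ unknown},\quad \Sigma\text{ known},$$
and write $Y_\ell=C_\ell Z$. Throughout, $\alpha\in(0,1/2]$.

A *procedure* $R$ consists of sets $R_\ell(X,U)\subset\mathbb R^{r_\ell}$ with Borel graphs, where $U$ is an independent randomization. It has *level* $1-\alpha$ if
$$P_\theta(C_\ell\theta\in R_\ell\text{ for all }\ell)\ge1-\alpha\qquad\text{for all }\theta.$$
Rejecting a local hypothesis when its null value lies outside $R_\ell$ then controls the family-wise error rate in the strong sense.

Let $\mathbb B^r$ be the Euclidean unit ball and $\omega_r$ its volume. The *volume radius* of $K\subset\mathbb R^r$ and the *size* of the $\ell$-th region are
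$$\operatorname{vr}(K)=(\operatorname{vol}K/\omega_r)^{1/r},\qquad v_\ell(R)=\sup_\theta\mathbb E_\theta\operatorname{vr}(R_\ell).$$
We consider only procedures with finite sizes. Regions for $C_\ell\mu$ shrink like $N^{-1/2}$, so a factor $c$ in size corresponds to a factor $c^2$ in sample size.

A procedure is *quadratic* if
$$R_\ell=\{b:(C_\ell X-b)^\top M_\ell(C_\ell X-b)\le q_\ell\}$$
for fixed positive definite matrices $M_\ell$ and numbers $q_\ell>0$. These are the confidence regions of a QFMCT, and
$$v_\ell(R)=\sqrt{q_\ell}\,(\det M_\ell)^{-1/(2r_\ell)}.$$
The WTS has $M_\ell=V_\ell^{-1}$, and the ATS has $M_\ell$ proportional to the identity. A procedure is *balanced* if its regions have equal marginal coverage.

We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$.

## 3 Component-wise Testing in one-way MANOVA

Consider the $L=d$ hypotheses $\mu_{1j}=\dots=\mu_{aj}$, each of rank $r=a-1$. Let the rows of $H\in\mathbb R^{r\times a}$ be an orthonormal basis of the contrasts. Then $Y_j=HZ^{(j)}$, where $Z^{(j)}=(Z_{1j},\dots,Z_{aj})^\top$.

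For this problem, Sattler et al. (2024, Section 3) allow any form that is a function of $\Sigma^{(j)}=\operatorname{Cov}(Z^{(j)})$. If $\Sigma^{(j)}=I_a$ for all $j$, such a rule uses the same matrix $M_0$ in every component. Every choice of $M_0$ can be inefficient.

**Theorem 3.1.** *Let $r=a-1\ge2$ and $d\ge e^r$, and let $M_0$ be positive definite. There are covariance matrices $\Sigma_1,\dots,\Sigma_a$ with $\Sigma^{(j)}=I_a$ for all $j$, and a balanced quadratic procedure $R'$ of level $1-\alpha$, with the following property. Every quadratic procedure $R$ of level $1-\alpha$ with $M_1=\dots=M_d=M_0$ and arbitrary critical values satisfies*
$$v_j(R)\gtrsim\alpha\Big(\frac{\log d}{r}\Big)^{\frac{r-1}{2r}}v_j(R')$$
*for at least half of the components.*

In the example, the components are independent in one group and perfectly correlated in the others. Only one direction then needs a multiplicity adjustment, but changing a critical value inflates all $r$ directions.

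For the WTS and fixed $\alpha$, this loss is close to the largest possible.

**Lemma 3.2.** *For arbitrary hypotheses satisfying (A3), let $R^W$ be the balanced WTS procedure with exact level $1-\alpha$. Then every procedure $R$ of level $1-\alpha$ satisfies*
$$v_\ell(R^W)\lesssim\sqrt{1+\log L/r_\ell}\;v_\ell(R),\qquad \ell=1,\dots,L.$$

## 4 General MANOVA Hypotheses

The better procedure in Theorem 3.1 is itself quadratic. Our main result shows that, up to a constant, one never has to leave this class.

**Theorem 4.1.** *There is a universal constant $c_0$ with the following property. Assume (A3), let $\alpha\in(0,1/2]$, and let $R$ be any procedure of level $1-\alpha$ in the limit model. Then there is a quadratic procedure $R^Q$ of level $1-\alpha$ with*
$$v_\ell(R^Q)\le c_0\,v_\ell(R)\qquad\text{for every }\ell=1,\dots,L.$$

By Jensen's inequality, the $\ell$-th ellipsoid also has volume at most $c_0^{r_\ell}\sup_\theta\mathbb E_\theta\operatorname{vol}(R_\ell)$.

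Unlike in the case of a single hypothesis, some loss is unavoidable.

**Lemma 4.2.** *Every constant for which Theorem 4.1 holds satisfies $c_0\ge\sqrt{\pi e/2}\approx2.07$. This is already forced by component-wise hypotheses in one-way MANOVA, with the boxes of a classical multiple contrast test as competitors.*

**Remark 4.3.** Two natural strengthenings of Theorem 4.1 fail.

(a) The procedure $R^Q$ cannot be required to be balanced. For $L$ independent standardized scalar contrasts and fixed $\alpha$, balanced intervals have length of order $\sqrt{\log L}$. Spending $\alpha/2$ on the first contrast gives it bounded length.

(b) Volume cannot be replaced by inclusion. For $L=1$, $V_1=I_r$ and $\alpha=1/2$, a cube with side of order $\sqrt{\log r}$ is valid. By Hadamard's inequality, an ellipsoid inside a constant multiple of this cube has volume radius $O(\sqrt{\log r})$. A valid ellipsoid needs volume radius of order $\sqrt r$.

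## 5 A Monte-Carlo Procedure

Good forms can be found without a competitor in mind. Fix weights $w_\ell>0$ with sum one, and put $p=1+\log(1/\alpha)$. For $M=(M_1,\dots,M_L)$, define
$$F_\Sigma(M)=\mathbb E\max_\ell\,(Y_\ell^\top M_\ell Y_\ell)^p,\qquad
\Phi_\Sigma(M)=F_\Sigma(M)-\sum_{\ell=1}^L\frac{w_\ell}{r_\ell}\log\det M_\ell .$$
The function $\Phi_\Sigma$ is strictly convex on tuples of positive definite matrices. Let $M(\Sigma)$ be its minimizer, and let $q(\Sigma)$ be the $(1-\alpha)$-quantile of $\max_\ell Y_\ell^\top M_\ell(\Sigma)Y_\ell$.

With data, we proceed as follows.

1. Compute $\widehat\Sigma=N\bigoplus_i n_i^{-1}\widehat\Sigma_i$ from the empirical covariance matrices, and put $\widehat M=M(\widehat\Sigma)$.
2. Draw $Z_1^\star,\dots,Z_B^\star$ independently from $\mathcal N_{ad}(0,\widehat\Sigma)$. Let $\widehat q$ be the empirical $(1-\alpha)$-quantile of the values $\max_\ell(C_\ell Z_k^\star)^\top\widehat M_\ell C_\ell Z_k^\star$.
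3. Report $\widehat R_\ell=\{b:N(C_\ell\overline X-b)^\top\widehat M_\ell(C_\ell\overline X-b)\le\widehat q\}$, and reject $\mathcal H_0^{(\ell)}$ if $b_\ell\notin\widehat R_\ell$.

If $\widehat\Sigma$ violates (A3), we report the whole spaces.

**Theorem 5.1.** *Assume (A1)–(A3).*

*(a) The minimizer $M(\Sigma)$ exists, is unique and depends continuously on $\Sigma$.*

*(b) In the limit model, let $R^\star$ be the quadratic procedure with forms $M(\Sigma)$ and common critical value $q(\Sigma)$. Every procedure $R$ of level $1-\alpha$ satisfies*
$$\prod_\ell v_\ell(R^\star)^{w_\ell}\lesssim\prod_\ell v_\ell(R)^{w_\ell}.$$

*(c) For fixed $a$, $d$ and hypotheses, and $N,B\to\infty$,*
$$P(C_\ell\mu\in\widehat R_\ell\text{ for all }\ell)\to1-\alpha .$$
*In particular, the test controls the family-wise error rate asymptotically in the strong sense.*

For $L=1$, uniqueness and rotational symmetry show that the procedure reduces to the WTS.

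## 6 Conclusion

In terms of volume radius, restricting simultaneous inference to quadratic forms costs only a universal factor. Choosing each form from the covariance of its own block can cost an unbounded factor. The dependence between hypotheses should therefore enter the forms as well as the critical values.

Our proof gives no useful numerical upper bound for $c_0$, and we do not know whether $\sqrt{\pi e/2}$ is its best value. The optimality statements concern confidence procedures in the limit model. They do not address the power of stepwise tests, and we have not studied the small sample behaviour of the procedure in Section 5.

## Appendix A: Proofs

Below, $G$ is a standard normal vector, $\gamma$ is its law, and $n=ad$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $K^\circ$ for the polar of $K$. Besides Gaussian concentration, we use the following published results.

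- **(F1)** A law with a log-concave density with respect to $\gamma$ satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for Lipschitz $f$. In particular, its covariance is at most $I$ (Brascamp and Lieb, 1976).
- **(F2)** For convex $f$ with $f(G)$ integrable, $P(f(G)\le\mathbb Ef(G))\ge1/2$ (Kwapień, 1994).
- **(F3)** For symmetric convex $K$, $\gamma(K+x)\le\gamma(K)$ (Anderson, 1955). For a convex body $K\subset\mathbb R^r$, $\operatorname{vol}(K-K)\le4^r\operatorname{vol}K$ (Rogers and Shephard, 1957).
- **(F4)** For every symmetric convex body $K\subset\mathbb R^r$ there is a centred ellipsoid $E$ of the same volume such that $E^\circ$ is covered by $e^{cr}$ translates of $K^\circ$, with $c$ universal (Milman, 1986; Pisier, 1989, Chapter 7).
- **(F5)** Every nonempty bounded $T\subset\mathbb R^n$ has nonempty subsets $T_j$ with $\#T_j\le2^{2^j}$ and
$$\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)\lesssim\mathbb E\sup_{t\in T}\langle t,G\rangle$$
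(the majorizing measure theorem; Talagrand, 2014, Chapter 2).

Replacing $C_\ell$ by $V_\ell^{-1/2}C_\ell$ multiplies the $\ell$-th size of all procedures by the same factor. In Sections A.1–A.4 we may therefore assume that $B_\ell=C_\ell\Sigma^{1/2}$ satisfies $B_\ell B_\ell^\top=I$. Put
$$\beta=\tfrac32\alpha\le\tfrac34,\qquad \rho=\tfrac12\sqrt{\log(1/\beta)}.$$
Then $p\lesssim\rho^2$. Call fixed Borel sets $K_\ell\subset\mathbb R^{r_\ell}$ *covering* if
$$P(B_\ell G\notin K_\ell\text{ for some }\ell)\le\beta .$$

### A.1 From procedures to fixed sets

**Lemma A.1.** *For every procedure $R$ of level $1-\alpha$ there are random sets $K_1,\dots,K_L$ that are covering with probability at least $1/3$ and satisfy $\mathbb E\operatorname{vr}(K_\ell)\le\sqrt2\,v_\ell(R)$.*

**Proof.** Let $\theta=\Sigma^{1/2}G_1$ and $Z=\Sigma^{1/2}G_2$, with $G_1,G_2$ independent and standard normal. Then $G=(G_1-G_2)/\sqrt2$ is independent of $(X,U)$, and
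$$C_\ell\theta=C_\ell X/2+B_\ell G/\sqrt2 .$$
Put $K_\ell=\sqrt2\,(R_\ell-C_\ell X/2)$. The size bound is immediate. Given $(X,U)$, the probability that $B_\ell G\notin K_\ell$ for some $\ell$ is a random variable with mean at most $\alpha$. By Markov's inequality, it exceeds $\beta$ with probability at most $2/3$. ∎

### A.2 From fixed sets to convex sets

**Lemma A.2.** *If $K_1,\dots,K_L$ are covering, there is a symmetric convex body $K\subset\mathbb R^n$ with*
$$\gamma(K)\ge\tfrac14,\qquad K\supset\rho\mathbb B^n,\qquad \operatorname{vr}(B_\ell K)\lesssim\operatorname{vr}(K_\ell)\quad\text{for all }\ell .$$

**Proof.** With $r=r_\ell$, define
$$O_\ell=\Big\{y\in\mathbb R^r:\operatorname{vol}\big(K_\ell\cap(y/\sqrt2+11\sqrt r\,\mathbb B^r)\big)\ge\pi^{r/2}/60\Big\}.$$
The volume in this definition has integral $(11\sqrt{2r})^r\omega_r\operatorname{vol}K_\ell$ over $y$. Since $\omega_r\le(2\pi e/r)^{r/2}$, Markov's inequality gives
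$$\operatorname{vr}(O_\ell)\lesssim\operatorname{vr}(K_\ell).\tag{1}$$
Call $x\in\mathbb R^n$ *bad* if $B_\ell(x+u)\notin O_\ell$ for some $\ell$ and some $|u|\le\rho$.

*Step 1: finitely many bad points can be avoided by a convex set of measure at least $1/2$.* Let $x_1,\dots,x_m$ be bad. For $\lambda=(\lambda_1,\dots,\lambda_m)\in(\mathbb R^n)^m$ put
$$f_\lambda(z)=\log\sum_{i=1}^m e^{\langle\lambda_i,z-x_i\rangle},\qquad \Psi(\lambda)=\mathbb Ef_\lambda(G).$$
The function $f_\lambda$ is convex, and $f_\lambda(x_i)\ge0$ for all $i$. If $\Psi(\lambda)<0$ for some $\lambda$, then $\{f_\lambda\le\Psi(\lambda)\}$ is the required set, by (F2).

Suppose instead that $\Psi\ge0$. At a minimizer of $\Psi(\lambda)+\varepsilon|\lambda|^2$ we have $|\nabla\Psi|=2\varepsilon|\lambda|\le2\sqrt{\varepsilon\Psi(0)}$. We can therefore fix $\lambda$ with $|\nabla\Psi(\lambda)|\le1/(8m)$.

Given $G$, draw an index $\iota$ with probabilities
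$$p_i(G)=\exp\big(\langle\lambda_i,G-x_i\rangle-f_\lambda(G)\big).$$
Differentiating $\Psi$ gives
$$\nabla_{\lambda_i}\Psi=P(\iota=i)\,\big(\mathbb E[G\mid\iota=i]-x_i\big).$$
Each $p_i$ is log-concave, so $\operatorname{Cov}(G\mid\iota=i)\le I$ by (F1).

Let $G'$ be standard normal and independent of $(G,\iota)$. Let $\mathcal E$ be the event that $B_\ell(G+G')/\sqrt2\notin K_\ell$ for some $\ell$, so that $P(\mathcal E)\le\beta$. The indices with $P(\mathcal E\mid\iota=i)\le\sqrt\beta$ have total probability at least $1-\sqrt\beta>1/8$. One of them has $P(\iota=i)\ge1/(8m)$, and hence
$$|\mathbb E[G\mid\iota=i]-x_i|\le1 .$$

Condition on this value of $\iota$. Fix $\ell$ and $|u|\le\rho$, and put
$$\xi=B_\ell(G+G'+u)/\sqrt2,\qquad y=B_\ell(x_i+u).$$
The likelihood ratio of $G'+u$ with respect to $G'$ has second moment $e^{|u|^2}$. The Cauchy–Schwarz inequality gives
$$P(\xi\notin K_\ell)\le\beta^{1/4}e^{\rho^2/2}=\beta^{1/8}<29/30 .$$
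Also $\mathbb E|\xi-y/\sqrt2|^2\le(2r+1)/2\le2r$, so
$$P(|\xi-y/\sqrt2|>11\sqrt r)\le2/121<1/60 .$$
Thus $\xi$ lies in $K_\ell\cap(y/\sqrt2+11\sqrt r\,\mathbb B^r)$ with probability at least $1/60$. Its density is at most $\pi^{-r/2}$, because it has an independent $\mathcal N_r(0,I/2)$ summand. Hence $y\in O_\ell$. As $\ell$ and $u$ were arbitrary, $x_i$ is not bad, a contradiction.

*Step 2: all bad points.* Take a sequence of bad points that is dense in the bad set. Apply Step 1 to its initial segments and intersect the resulting sets with $2\sqrt n\,\mathbb B^n$, which has measure at least $3/4$. This gives uniformly bounded compact convex sets of measure at least $1/4$.

By Blaschke's selection theorem, a subsequence converges to a convex body $K^*$ with $\gamma(K^*)\ge1/4$. Every interior point of $K^*$ lies in all but finitely many sets of the subsequence. So the interior contains no point of the dense sequence, and therefore no bad point. If there are no bad points at all, take $K^*=2\sqrt n\,\mathbb B^n$.

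We now have $B_\ell(\operatorname{int}K^*+\rho\mathbb B^n)\subset O_\ell$. The set on the left is convex, so its closure has the same volume. By (1) and (F3), the body
$$K=(K^*+\rho\mathbb B^n)-(K^*+\rho\mathbb B^n)$$
satisfies the volume bounds. It contains $\rho\mathbb B^n$. A translate of it contains $K^*$, so $\gamma(K)\ge1/4$ by (F3). ∎

### A.3 From convex sets to ellipsoids

For $\tau\in(0,1]$, call a bounded centred random vector $\eta\in\mathbb R^r$ with a density *regular* if
$$\operatorname{Var}f(\eta)\le\mathbb E|\nabla f(\eta)|^2\ \text{ for Lipschitz }f,\qquad \mathbb E|\langle x,\eta\rangle|\ge\tau|x|\ \text{ for all }x .$$
Apply these properties to the rows of a matrix $A$ and use Jensen's inequality. This gives
$$\mathbb E|A\eta|\ge\tau\|A\|_F,\qquad \mathbb E|A\eta|^2\le\|A\|_F^2 .\tag{2}$$

**Lemma A.3.** *There is a universal $\tau$ with the following property. For every symmetric convex body $D\subset\mathbb R^r$ there are an invertible matrix $\Lambda$ with $\operatorname{vr}(\Lambda D)=r^{-1/2}$ and a regular vector $\eta$ with values in $(\Lambda D)^\circ$.*

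**Proof.** We use the position of Bobkov (2011). Choose $\Lambda$ to maximize $\gamma((\Lambda D)^\circ)$ subject to $\operatorname{vr}(\Lambda D)=r^{-1/2}$, and put $T=(\Lambda D)^\circ$. The maximum is attained, because the polar lies in an arbitrarily thin slab when $\|\Lambda\|$ is large.

One admissible matrix maps the ellipsoid of (F4) to $r^{-1/2}\mathbb B^r$. The polar of this ball has Gaussian measure at least $1/2$, by (F2). Hence (F3) and (F4) give $\gamma(T)\ge e^{-cr}/2$.

Let $\eta$ have the law $\gamma$ conditioned on $T$. It is bounded and centred, and (F1) applies to it. For symmetric $H$ with trace zero, differentiating $\gamma(e^{tH}T)$ at $t=0$ gives $\mathbb E\,\eta^\top H\eta=0$. So $\operatorname{Cov}\eta=\sigma^2I$ with $\sigma\le1$.

The density of $\eta$ is at most $(2\pi)^{-r/2}/\gamma(T)$, and its entropy is at most that of $\mathcal N_r(0,\sigma^2I)$. Therefore
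$$\tfrac r2\log(2\pi)+\log\gamma(T)\le\tfrac r2\log(2\pi e\sigma^2),$$
which gives $\sigma\gtrsim1$.

For $\zeta=\langle x,\eta\rangle$ with $|x|=1$, (F1) gives $\operatorname{Var}(\zeta^2)\le4\sigma^2$, so $\mathbb E\zeta^4\le5\sigma^2$. By Hölder's inequality,
$$\mathbb E|\zeta|\ge(\mathbb E\zeta^2)^{3/2}(\mathbb E\zeta^4)^{-1/2}\ge\sigma^2/\sqrt5 .$$
This proves the lemma. ∎

We fix this $\tau$ from now on. In the next lemma it is essential that one set $K'$ serves all matrices $A$.

**Lemma A.4.** *Let $K\subset\mathbb R^n$ be a symmetric convex body with $\gamma(K)\ge1/4$. There is a Borel set $K'$ with $\gamma(K')\ge1/2$ and the following property. Let $r\ge1$ and $A\in\mathbb R^{n\times r}$, and suppose that $A\eta\in K^\circ$ almost surely for some regular $\eta$. Then there is a positive semidefinite $S$ with*
$$\operatorname{tr}S\lesssim1,\qquad \langle Ax,z\rangle^2\le x^\top Sx\quad\text{for all }x\in\mathbb R^r,\ z\in K' .$$

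**Proof.** Every symmetric slab containing $K$ has measure at least $1/4$, so $|t|\lesssim1$ on $T=K^\circ$. The function $z\mapsto\sup_{t\in T}\langle t,z\rangle$ thus has a universally bounded Lipschitz constant, and it is at most one on $K$. By concentration its mean is $\lesssim1$. So (F5) provides sets $T_j$ with
$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)\lesssim1\qquad(t\in T).\tag{3}$$
Put $\vartheta=(1-\tau^4/64)^{1/2}$ and fix a universal integer $m$ with $2^{1/(2m)}\vartheta<1$. For $i\ge1$, let $k_i=6\cdot2^{i/m}$ and $j(i)=\lfloor i/m\rfloor$.

*Step 1: projections that do not depend on $A$.* Given $y_1,y_2,\dots\in\mathbb R^n$, we define orthogonal projections $J_i$ and $P_i$ recursively, starting from $P_0=I$.

Let $U_i$ consist of $0$ and the vectors $\pm P_{i-1}t/|P_{i-1}t|$ with $t\in T_{j(i)}$ and $P_{i-1}t\ne0$. Then $2\log\#U_i\le k_i$. Let $\Pi_i$ be the nearest-point map onto the polytope $2\sqrt{k_i}\operatorname{conv}U_i$. Let $J_i$ be the orthogonal projection onto the linear space parallel to the smallest face containing $\Pi_i(y_i)$. For almost every $y_i$, this is the Jacobian of the piecewise affine map $\Pi_i$ at $y_i$.

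The range of $J_i$ lies in that of $P_{i-1}$, and we put $P_i=P_{i-1}-J_i$. Define
$$\Gamma_i(z)=\int\exp\big(\tfrac14|J_iz|^2-\tfrac12\operatorname{tr}J_i\big)\,d\gamma(y_1)\cdots d\gamma(y_i),$$
$$K'=\{z:\Gamma_i(z)\le2^{i+1}\text{ for all }i\ge1\}.$$
For a fixed orthogonal projection $J$ we have $\mathbb Ee^{|JG|^2/4}=2^{\operatorname{tr}J/2}$. Hence $\mathbb E\Gamma_i(G)\le1$, and Markov's inequality gives $\gamma(K')\ge1/2$.

*Step 2: a law for the $y_i$ that is adapted to $A$.* Let $W_i$ be standard normal and let $\eta_i$ be copies of $\eta$, all independent. Define recursively
$$\delta_{i-1}=\|P_{i-1}A\|_F,\qquad s_i=\frac{4\sqrt{k_i}}{\tau\delta_{i-1}},\qquad \xi_i=s_iP_{i-1}A\eta_i,\qquad y_i=W_i+\xi_i,$$
with $\xi_i=0$ if $\delta_{i-1}=0$. Write $\mathbb E_i$ for expectation given $y_1,\dots,y_{i-1}$.

By (2), $\mathbb E_i|\xi_i|^2\le16k_i/\tau^2$. Convexity and the chain rule for relative entropy show that the law of $(y_1,\dots,y_i)$ has relative entropy at most $8\tau^{-2}\sum_{h\le i}k_h$ with respect to $\gamma^{\otimes i}$. Gaussian integration by parts gives
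$$\mathbb E_i\operatorname{tr}J_i=\mathbb E_i\langle W_i,\Pi_i(y_i)\rangle\le2\sqrt{k_i}\sqrt{2\log\#U_i}\le2k_i .\tag{4}$$
We now use the entropy inequality $\int f\,d\nu\le\operatorname{KL}(\nu\|\nu_0)+\log\int e^fd\nu_0$. For every $z\in K'$ it gives
$$\tfrac14\mathbb E|J_iz|^2\le k_i+8\tau^{-2}\sum_{h\le i}k_h+(i+1)\log2\lesssim k_i .\tag{5}$$

*Step 3: the projections capture $A$.* Put $\varepsilon_i=\mathbb E\operatorname{dist}(A\eta,T_{j(i)})$. We claim that
$$\delta_{i-1}>4\varepsilon_i/\tau\quad\Longrightarrow\quad\mathbb E_i\|J_iA\|_F^2\ge\frac{\tau^4}{64}\,\delta_{i-1}^2 .\tag{6}$$

The premise gives $s_i\varepsilon_i\le\sqrt{k_i}$, and (2) gives $\mathbb E_i|\xi_i|\ge4\sqrt{k_i}$. Let $t\in T_{j(i)}$ be nearest to $A\eta_i$. The distance from $\xi_i$ to the span of $P_{i-1}t$ is at most $s_i|A\eta_i-t|$. So there is a $u\in U_i$, chosen independently of $W_i$, with
$$\langle\xi_i,u\rangle\ge|\xi_i|-s_i|A\eta_i-t| .$$
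Since $\Pi_i(y_i)$ is at least as close to $y_i$ as $2\sqrt{k_i}\,u$ is,
$$\mathbb E_i\langle y_i,\Pi_i(y_i)\rangle\ge2\sqrt{k_i}\,\mathbb E_i\langle y_i,u\rangle-2k_i\ge4k_i .$$
Together with (4), this yields $\mathbb E_i\langle\xi_i,\Pi_i(y_i)\rangle\ge2k_i$.

On the other hand, given the past, $\xi_i$ is centred and independent of $W_i$. For almost every $W_i$, the Lipschitz map $\eta_i\mapsto\Pi_i(y_i)$ has Jacobian $s_iJ_iA$ almost everywhere. Apply the Cauchy–Schwarz inequality, and then the variance inequality for $\eta_i$ in each coordinate:
$$2k_i\le\mathbb E_i\big\langle\xi_i,\ \Pi_i(y_i)-\mathbb E_i[\Pi_i(y_i)\mid W_i]\big\rangle\le s_i^2\,\delta_{i-1}\big(\mathbb E_i\|J_iA\|_F^2\big)^{1/2}.$$
Inserting the value of $s_i$ proves (6).

Now $\delta_i^2=\delta_{i-1}^2-\|J_iA\|_F^2$. Whether or not the premise of (6) holds, it follows that
$$\mathbb E_i\delta_i^2\le\vartheta^2\delta_{i-1}^2+16\varepsilon_i^2/\tau^2 .$$
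So $\Delta_i=(\mathbb E\delta_i^2)^{1/2}$ satisfies $\Delta_i\le\vartheta\Delta_{i-1}+4\varepsilon_i/\tau$.

By (2), $\Delta_0\le\mathbb E|A\eta|/\tau\lesssim1$. By (3), $\sum_i\sqrt{k_i}\,\varepsilon_i\lesssim1$. Since $\vartheta\sqrt{k_{i+1}/k_i}$ is a universal constant below one, summing the recursion gives
$$\sum_{i\ge1}\sqrt{k_i}\,\Delta_{i-1}\lesssim1 .\tag{7}$$

*Step 4: the ellipsoid.* Put $S_i=\mathbb E[A^\top J_iA]$, so that $\operatorname{tr}S_i\le\Delta_{i-1}^2$. For every $h$,
$$\langle Ax,z\rangle=\sum_{i\le h}\langle J_iAx,J_iz\rangle+\langle P_hAx,z\rangle .$$
Take expectations and let $h\to\infty$. The last term vanishes because $\Delta_h\to0$. For $z\in K'$, (5) gives
$$|\langle Ax,z\rangle|\lesssim\sum_i\sqrt{k_i}\,(x^\top S_ix)^{1/2}.$$
Let $\sigma_i=(k_i\operatorname{tr}S_i)^{1/2}$. By (7), $\sum_i\sigma_i\lesssim1$. The Cauchy–Schwarz inequality now shows that a universal multiple of
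$$\sum_{i:\,S_i\ne0}\sigma_i\,S_i/\operatorname{tr}S_i$$
can serve as $S$. ∎

### A.4 Proof of Theorem 4.1

Let $\mathcal S$ be the set of $s\in[0,\infty)^L$ for which there are positive semidefinite $M_\ell$ with
$$F_\Sigma(M)\le1,\qquad(\det M_\ell)^{1/r_\ell}\ge s_\ell\quad\text{for all }\ell .$$
This set contains $0$. It is convex, because $F_\Sigma$ is convex and $\det^{1/r}$ is concave. It is compact, because $F_\Sigma(M)\ge(\operatorname{tr}M_\ell)^p$.

*Fixed sets.* We first show that, for a universal $c>0$,
$$K_1,\dots,K_L\text{ covering}\quad\Longrightarrow\quad\big(c\operatorname{vr}(K_\ell)^{-2}\big)_{\ell}\in\mathcal S .\tag{8}$$

Take $K$ from Lemma A.2 and $K'$ from Lemma A.4. Apply Lemma A.3 to $B_\ell K$ to obtain $\Lambda_\ell$ and $\eta_\ell$, and put $A_\ell=(\Lambda_\ell B_\ell)^\top$. Then
$$A_\ell\eta_\ell\in K^\circ\subset\rho^{-1}\mathbb B^n .$$
Hence Lemma A.4 provides a matrix $S^{(\ell)}$, and (2) gives $\rho\|A_\ell\|_F\le1/\tau$. The matrix
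$$\widetilde S_\ell=S^{(\ell)}+\rho^2A_\ell^\top A_\ell$$
is positive definite and has trace $\lesssim1$.

The seminorm $g(z)=\max_\ell|\widetilde S_\ell^{-1/2}A_\ell^\top z|$ is at most one on $K'$ and is $\rho^{-1}$-Lipschitz. Concentration about the median gives, for a universal $c_1$,
$$\big(\mathbb Eg(G)^{2p}\big)^{1/(2p)}\le1+\sqrt{2p}/\rho\le c_1 .$$
Thus $M_\ell=c_1^{-2}\Lambda_\ell^\top\widetilde S_\ell^{-1}\Lambda_\ell$ satisfies $F_\Sigma(M)\le1$. Since $(\det\widetilde S_\ell)^{1/r_\ell}\le\operatorname{tr}\widetilde S_\ell/r_\ell$,
$$(\det M_\ell)^{1/r_\ell}\gtrsim r_\ell|\det\Lambda_\ell|^{2/r_\ell}=\operatorname{vr}(B_\ell K)^{-2}\gtrsim\operatorname{vr}(K_\ell)^{-2}.$$
This proves (8).

*General procedures.* Take the random sets of Lemma A.1, and let $\Omega$ be the event that they are covering. By (8), the random vector $(c\,1_\Omega\operatorname{vr}(K_\ell)^{-2})_\ell$ lies in $\mathcal S$. Hence so does its expectation. By Hölder's inequality,
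$$\mathbb E\big[1_\Omega\operatorname{vr}(K_\ell)^{-2}\big]\ge\frac{P(\Omega)^3}{(\mathbb E\operatorname{vr}K_\ell)^2}\ge\frac1{54\,v_\ell(R)^2}.$$
So there are positive definite matrices $M^0_\ell$ with
$$F_\Sigma(M^0)\le1,\qquad(\det M^0_\ell)^{-1/(2r_\ell)}\lesssim v_\ell(R)\quad\text{for all }\ell .\tag{9}$$
Markov's inequality gives $P(\max_\ell Y_\ell^\top M^0_\ell Y_\ell>e)\le e^{-p}\le\alpha$. The quadratic procedure with forms $M^0_\ell$ and critical values $q_\ell=e$ proves the theorem. ∎

Statement (9) is unchanged by linear changes of coordinates within the blocks. It therefore also holds without the normalization $V_\ell=I$.

### A.5 The remaining proofs

**Proof of Theorem 3.1.** Rescale so that $\det M_0=1$. The columns $h_i$ of $H$ satisfy $|h_i|\le1$ and
$$\sum_ih_i^\top M_0h_i=\operatorname{tr}M_0\ge r .$$
So some column $h=h_{i_0}$ has $h^\top M_0h\ge1/2$. Take $\Sigma_{i_0}=\kappa_{i_0}I_d$, and $\Sigma_i=\kappa_i\mathbf 1_d\mathbf 1_d^\top$ for $i\ne i_0$. Then $\Sigma^{(j)}=I_a$ and
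$$Y_j=W+\xi_jh,$$
where the $\xi_j$ are independent standard normal variables, independent of $W$, and $\mathbb E|W|^2\le r$.

Given $W$, the condition $Y_j^\top M_0Y_j\le q_j$ confines $\xi_j$ to an interval of length at most $2\sqrt{2q_j}$. The level of $R$ therefore forces $\prod_jP(\xi_j^2\le2q_j)\ge1/2$, and so
$$\sum_jP(\xi_j^2>2q_j)\le\log2 .$$
At least half of the summands are at most $(2\log2)/d$. For these components, $v_j(R)=\sqrt{q_j}\gtrsim\sqrt{\log d}$.

For $R'$, use the form $S^{-1}$ in every component, where $S=rI_r+(\log d)hh^\top$. Then
$$\mathbb E\max_j|S^{-1/2}Y_j|\le\frac{\mathbb E|W|}{\sqrt r}+\frac{\mathbb E\max_j|\xi_j|}{\sqrt{\log d}}\le3 .$$
The common critical value $(3/\alpha)^2$ gives a balanced procedure of level $1-\alpha$. Since $\det S\le r^r\cdot2\log d/r$,
$$v_j(R')\le\frac3\alpha\sqrt r\,\Big(\frac{2\log d}r\Big)^{1/(2r)}.$$
Dividing the two bounds proves the theorem. ∎

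**Proof of Lemma 3.2.** Assume $V_\ell=I$. By Bonferroni's inequality, the common local level of $R^W$ is at least $\alpha/L$. Concentration then gives
$$v_\ell(R^W)\le\sqrt{r_\ell}+\sqrt{2\log(L/\alpha)} .$$
A set $K_\ell$ from a covering family has Gaussian measure at least $1-\beta$. Centred balls minimize volume for a given Gaussian measure. So $\operatorname{vr}(K_\ell)^2$ is at least the $(1-\beta)$-quantile of $\chi^2_{r_\ell}$, which is $\gtrsim r_\ell+\log(1/\alpha)$. Lemma A.1 yields $v_\ell(R)^2\gtrsim r_\ell+\log(1/\alpha)$, and the claim follows. ∎

**Proof of Lemma 4.2.** Fix $r$, and take $a=r+1$ and $\alpha=2^{-r-1}$. Index $d=m^r$ components by $j\in\{1,\dots,m\}^r$. With independent standard normal variables $\xi_{it}$, let $Z_{ij}=\xi_{ij_i}$ for $i\le r$ and $Z_{aj}=0$. Comparing each group with the last gives
$$Y_j=(\xi_{1j_1},\dots,\xi_{rj_r})^\top .$$
By the union bound, boxes with half-side $b=\sqrt{2\log(2rm/\alpha)}$ have level $1-\alpha$. Their volume radius is $2b\,\omega_r^{-1/r}$.

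Consider a quadratic procedure of the same level, scaled so that all $q_j=1$. Let $J_i$ maximize $|\xi_{it}|$ over $t$, and put $J=(J_1,\dots,J_r)$. Then $Y_J=Ds$, where $D=\operatorname{diag}(|\xi_{iJ_i}|)$ and $s$ is a uniform sign vector independent of $(J,D)$.

The probability that some $s'\in\{\pm1\}^r$ satisfies $s'^\top DM_JDs'>1$ is therefore at most $2^r\alpha=1/2$. Also, $D/b\to I$ in probability as $m\to\infty$. For large $m$ there is thus an outcome with $(\det D)^{1/r}\ge(1-o(1))b$ and $s'^\top DM_JDs'\le1$ for all $s'$.

Averaging over $s'$ gives $\operatorname{tr}(DM_JD)\le1$. Hence
$$(\det M_J)^{-1/(2r)}\ge\sqrt r\,(\det D)^{1/r}\ge(1-o(1))\sqrt r\,b .$$
It follows that $c_0\ge\sqrt r\,\omega_r^{1/r}/2$, which tends to $\sqrt{\pi e/2}$ as $r\to\infty$. ∎

**Proof of Theorem 5.1.** (a) The function $\Phi_\Sigma(M)$ is jointly continuous and strictly convex in $M$. We have $F_\Sigma(M)\ge\max_\ell(\operatorname{tr}M_\ell V_\ell)^p$. So $\Phi_\Sigma(M)\to\infty$ as $M$ leaves the compact subsets of the positive definite tuples, locally uniformly over matrices $\Sigma$ satisfying (A3). This gives existence, uniqueness and continuity.

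(b) Minimizing over a common scale factor gives
$$\min_{t>0}\Phi_\Sigma(tM)=\frac{1+\log p}p+\log\Theta(M),$$
where
$$\Theta(M)=F_\Sigma(M)^{1/p}\prod_\ell(\det M_\ell)^{-w_\ell/r_\ell}.$$
So $M(\Sigma)$ also minimizes $\Theta$. By Markov's inequality, $q(\Sigma)\le e\,F_\Sigma(M(\Sigma))^{1/p}$. With $M^0$ from (9),
$$\prod_\ell v_\ell(R^\star)^{2w_\ell}\le e\,\Theta(M(\Sigma))\le e\,\Theta(M^0)\lesssim\prod_\ell v_\ell(R)^{2w_\ell}.$$

(c) Since $\widehat\Sigma\to\Sigma$ in probability, $\widehat\Sigma$ satisfies (A3) with probability tending to one. By (a), $\widehat M\to M(\Sigma)$ in probability. The central limit theorem and Slutsky's lemma give
$$\max_\ell N\big(C_\ell(\overline X-\mu)\big)^\top\widehat M_\ell\,C_\ell(\overline X-\mu)\xrightarrow{\mathcal D}\max_\ell Y_\ell^\top M_\ell(\Sigma)Y_\ell .$$
The limit is the square of a nonzero seminorm of $G$. Its distribution function is therefore continuous and strictly increasing on $[0,\infty)$.

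The conditional law of each Monte-Carlo value converges to the same limit in probability. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\widehat q\to q(\Sigma)$ in probability, which proves the coverage statement. A true local hypothesis is rejected only if simultaneous coverage fails, so strong control follows. ∎
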